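\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bm}[1]{{\boldsymbol{#1}}}
\newcommand{\am}{\mathsf{am}}
\newcommand{\gm}{\mathsf{gm}}
\newcommand{\agm}{\mathsf{agm}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Bounds for Geometric Mean Consensus on Normalized Undirected Networks and a Four-Node Threshold for the AGM Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the polynomial consensus protocol each node relaxes towards the weighted geometric mean of its neighbors. Mangesius, Xue and Hirche conjectured that, on strongly connected, normalized and balanced networks without self-loops, the consensus value is at least the arithmetic-geometric mean (AGM) of the arithmetic mean $A$ and the geometric mean $G$ of the initial state.
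Within this class we prove that the bound holds on all networks with at most three nodes and fails on every undirected network with five or more nodes. Among connected regular graphs it holds exactly for the complete graphs on two, three and four nodes.
We also determine what can take its place. For complete graphs of any size we find the best possible lower and upper bounds in terms of $A$ and $G$. If $A/G$ is below a threshold, which is at least $e^{\sqrt n-1/2}/n$ for $n\ge16$, the complete graph is the unique undirected $n$-node network with the largest worst-case consensus value. For fixed $A>G$ and $n\to\infty$, this value exceeds $G$ only by a factor $1+(1+o(1))\ln^2 n/(2n)$.
The main tool is a two-sided estimate for undirected networks in terms of the Laplacian energy of the logarithmic state. Its lower half is attained for every size and every energy.
\end{abstract}

\section{Introduction}
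A consensus network is useful as a computing device to the extent that its limit can be predicted from the initial data. The prediction usually comes from a conserved quantity. Linear protocols on balanced graphs conserve the arithmetic mean \cite{OSM}, and non-linear protocols can be designed to conserve other means \cite{Bauso}. If the local averaging rule is prescribed instead, the limit has to be found from the dynamics. Already for two nodes it can be transcendental, as Gauss' arithmetic-geometric mean shows \cite{Borwein}.

Mangesius, Xue and Hirche \cite{MXH} introduced three continuous-time protocols built on the geometric mean and identified the limit of two of them. For the third, the polynomial protocol, they proved that the limit lies between the extreme initial values. Simulations on normalized complete and regular graphs led them to conjecture that it lies between $\agm(A,G)$ and $A$, where $A$ and $G$ are the arithmetic and geometric means of the initial state. The lower bound would connect the protocol with a complete elliptic integral, regardless of the size of the network.

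We know of no published work that settles this conjecture. Non-arithmetic averaging in discrete time is studied in \cite{HK}, and \cite{Pasteczka} proves existence, uniqueness and qualitative properties of the limit for iterated means on ergodic digraphs. Sharp static comparisons of arithmetic and geometric means are given in \cite{Rodin,Pinelis}. In Rodin's inequality \cite{Rodin} the extremal vectors have all entries but one equal. We shall see that these vectors are also extremal for the dynamics, and that they allow different networks to be compared.

In this work we determine how large a lower bound on the consensus value can be. All networks are normalized, balanced and free of self-loops.
(i) On undirected networks we bound the consensus value from both sides by the Laplacian energy of the logarithmic state. The lower bound is best possible for every size and energy, and so is the upper bound below an energy threshold.
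(ii) On complete graphs we find the smallest and the largest consensus value compatible with given $A$ and $G$.
(iii) For $A/G$ below a threshold that diverges with the number of nodes $n$, we show that every other undirected network has a smaller worst-case value than the complete graph. For fixed $A>G$, the largest relative gain over $G$ that an undirected network can guarantee is asymptotic to $\ln^2n/(2n)$.
(iv) We prove the conjecture for all networks with $n\le3$ and for the complete graph on four nodes. We refute it on every undirected network with $n\ge5$, always by the initial state $(32,1,\ldots,1)$, and we classify the connected regular graphs on which it holds.

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:outlier} solves the protocol for the states that turn out to be extremal, and Section \ref{sec:bounds} proves the sharp bounds. In Section \ref{sec:opt} we optimize over networks, and in Section \ref{sec:agm} we treat the conjecture. Two calculations are deferred to the appendix.

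\section{Preliminaries}\label{sec:prelim}
This section collects the notation and states the conjecture.

\subsection{Mean functions}
For $\bm x\in\mathbb R^n_{>0}$ let $\am(\bm x):=\frac1n\sum_ix_i$ and $\gm(\bm x):=\prod_ix_i^{1/n}$. Scalar functions act on vectors componentwise, and $|\cdot|$ is the Euclidean norm.

For $A\ge G>0$, the number $\agm(A,G)$ is the common limit of the sequences $a_{k+1}=(a_k+b_k)/2$ and $b_{k+1}=\sqrt{a_kb_k}$, where $a_0=A$ and $b_0=G$. It lies between $b_2$ and $a_2=(\sqrt A+\sqrt G)^2/4$. With $\ell:=\ln(A/G)$, this reads
\begin{equation}\label{eq:agm}
\frac\ell2+\frac12\ln\cosh\frac\ell2\ \le\ \ln\frac{\agm(A,G)}{G}\ \le\ 2\ln\frac{1+e^{\ell/2}}2 .
\end{equation}

\subsection{Graphs, the polynomial protocol \& the conjecture}
A \emph{network} on $n\ge2$ nodes is an irreducible, doubly stochastic matrix $\bW=(w_{ij})$ with zero diagonal. In the terminology of \cite{MXH}, this is a strongly connected digraph with normalized, balanced weights. The network is \emph{undirected} if $\bW=\bW^\top$. A connected $d$-regular simple graph is regarded as an undirected network with weight $1/d$ on each edge, and $K_n$ denotes the complete graph. Throughout, $\bL:=\mathbf I-\bW$ and $m:=n-1$.

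The polynomial protocol is
\begin{equation}\label{eq:prot}
\dot x_i=-x_i+\prod_jx_j^{w_{ij}}
\qquad\Leftrightarrow\qquad
\dot{\bm u}=e^{-\bL\bm u}-\bm 1,\quad \bm u:=\ln\bm x .
\end{equation}

\begin{proposition}[{\cite[Theorem 1]{MXH}}]
On any network, the solution of \eqref{eq:prot} with $\bm x(0)\in\mathbb R^n_{>0}$ exists and is positive for all $t\ge0$, and it converges to $\bar x\bm 1$ for some $\bar x>0$.
\end{proposition}

By uniqueness of solutions, a trajectory that starts away from consensus does not reach it in finite time. We write $A:=\am(\bm x)$ and $G:=\gm(\bm x)$. In statements about the consensus value $\bar x$, these refer to the initial state.

The vector $\bm z:=\ln(\bm x/G)$ has zero sum, and so have $\bW\bm z$ and $\bL\bm z$. Along \eqref{eq:prot},
\begin{equation}\label{eq:rates}
\ddt\ln A=\frac GA\,\am(e^{\bW\bm z})-1,\qquad \ddt\ln G=\am(e^{-\bL\bm z})-1 .
\end{equation}
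Jensen's inequality gives $\am(e^{\bW\bm z})\le\am(\bW e^{\bm z})=A/G$ and $\am(e^{-\bL\bm z})\ge1$. Hence $A$ is non-increasing, $G$ is non-decreasing, and
\begin{equation}\label{eq:GA}
G\le\bar x\le A .
\end{equation}
This proves the upper half of the conjecture in \cite[Section IV-A and Appendix]{MXH}. The lower half is the \emph{AGM bound}
\begin{equation}\label{eq:conj}
\bar x\ge\agm(A,G).
\end{equation}
We say that it holds on a network if it holds for all positive initial states.

\section{Outlier states on the complete graph}\label{sec:outlier}
In this section we integrate the protocol on one invariant family of states. This produces the functions in which our bounds are expressed.

\subsection{Consensus value}
An \emph{outlier state with gap} $s\in\mathbb R$ is a positive multiple of $(e^s,1,\ldots,1)$, up to the order of the nodes. Put $\alpha(s):=e^{s/m}-1$, $\beta(s):=1-e^{-s}$, and
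\begin{equation}\label{eq:DF}
D_n(s):=\ln\frac{e^s+m}{n}-\frac sn,\qquad
F_n(s):=\int_0^s\left(\frac{\alpha(\sigma)}{\alpha(\sigma)+\beta(\sigma)}-\frac1n\right)\dd\sigma .
\end{equation}
An outlier state with gap $s$ has $\ln(A/G)=D_n(s)$.

\begin{proposition}\label{prop:outlier}
On $K_n$, an outlier state with gap $s\ne0$ evolves through outlier states whose gap has the same sign, and $\ln(\bar x/G)=F_n(s)$. Moreover, $0<F_n'(s)/D_n'(s)\le1$.
\end{proposition}
\begin{proof}
By symmetry the last $m$ components remain equal. We have $\dot u_1=-\beta(s)$ and $\dot u_2=\alpha(s)$, so that
\[
\dot s=-(\alpha+\beta),\qquad \ddt\ln G=\frac{m\alpha-\beta}{n}=(\alpha+\beta)F_n'(s).
\]
Thus $s$ keeps its sign and $\ln G+F_n(s)$ is constant, with limit $\ln\bar x$.

For the last claim let $\rho:=m\alpha/\beta>0$. Then
\[
F_n'(s)=\frac{\rho}{\rho+m}-\frac1{1+m},\qquad D_n'(s)=\frac{e^s}{e^s+m}-\frac1{1+m}.
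\]
Convexity of the exponential gives $\beta<s<m\alpha\le e^s-1=e^s\beta$. Dividing by $\beta$ shows that $\rho\neq1$ and that $\rho$ lies between $1$ and $e^s$.
\end{proof}

Along either half-axis $D_n$ grows strictly from $0$ to $\infty$. For $A>G$ there are therefore unique gaps $s_-<0<s_+$ with $D_n(s_\pm)=\ln(A/G)$. We define
\begin{equation}\label{eq:Lambda}
\Lambda_n(A,G):=G\,e^{F_n(s_+)},\qquad \Upsilon_n(A,G):=G\,e^{F_n(s_-)} .
\end{equation}
These are the consensus values on $K_n$ of the two outlier states with means $A$ and $G$. Both functions are smooth for $A>G$. The partial derivatives of their logarithms with respect to $\ln A$ and $\ln G$ are $F_n'/D_n'$ and $1-F_n'/D_n'$, evaluated at $s_\pm$. By Proposition~\ref{prop:outlier} they are non-decreasing in each argument, and by \eqref{eq:GA} they lie between $G$ and $A$.

\subsection{An auxiliary function}
We define
\begin{equation}\label{eq:c}
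c(s):=\frac{nF_n'(s)}{s}=\frac{m\alpha(s)-\beta(s)}{s(\alpha(s)+\beta(s))},\qquad c(0):=\frac12,
\end{equation}
so that for $h\ge0$
\begin{equation}\label{eq:Fint}
F_n(\pm h)=\frac1n\int_0^h c(\pm\sigma)\,\sigma\,\dd\sigma .
\end{equation}
For $0<\theta<1$ and $k\ge2$ let
\begin{equation}\label{eq:Cn}
q_k(\theta):=\frac{1+\theta+\dots+\theta^{k-2}}{k},\qquad C_n:=\max_{k\ge2}q_k(m/n).
\end{equation}
Clearly $C_n<1$, and $C_n$ is non-decreasing in $n$. The following lemma is proved in Appendix~\ref{app:c}.

\begin{lemma}\label{lem:c}
(a) The sequence $q_k(\theta)$ is unimodal in $k$, and $0<c(s)\le C_n$ for all $s$.

(b) The function $c$ has a unique maximizer $s_n$ and is strictly increasing on $(-\infty,s_n]$. Here $s_2=0$, and $s_n>0$ for $n\ge3$.

(c) The number $\gamma_n:=e^{D_n(s_n)}$ satisfies $\gamma_n\ge e^{\sqrt n-1/2}/n$ for $n\ge16$.
\end{lemma}

\section{Sharp bounds on the consensus value}\label{sec:bounds}
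In this section we show that outlier states on $K_n$ are extremal, first for given energy and then for given means.

\subsection{Energy bounds on undirected networks}
On an undirected network we measure disagreement by the number $h\ge0$ with
\begin{equation}
h^2:=\bm u^\top\bL\bm u=\frac12\sum_{i,j}w_{ij}(\ln x_i-\ln x_j)^2 .
\end{equation}
We call $h^2$ the \emph{energy}. Since $\bL$ has unit diagonal, an outlier state with gap $s$ has $h=|s|$ on \emph{every} undirected network. The next lemma controls how much $\ln G$ gains per unit of dissipated energy.

\begin{lemma}\label{lem:ratio}
Let $\bm v\in\mathbb R^n\setminus\{\bm0\}$ have zero sum, and let $|v_i|\le h$ for all $i$. Then
\[
c(-h)\ \le\ \varrho(\bm v):=\frac{\sum_i(e^{v_i}-1)}{\sum_iv_i(e^{v_i}-1)}\ \le\ \max_{[0,h]}c .
\]
The upper inequality is strict if $\bm v$ has exactly one negative entry and the other entries are not all equal.
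\end{lemma}
\begin{proof}
For a constant $\kappa$ let $\psi(y):=e^y-1-y-\kappa y(e^y-1)$. Then $\psi(0)=0$ and $\psi''(y)=e^y(1-2\kappa-\kappa y)$. The sum $\sum_i\psi(v_i)$ has the sign of $\varrho(\bm v)-\kappa$. For $y\ne0$,
\begin{equation}\label{eq:single}
\psi(-y)+m\psi(y/m)=(c(y)-\kappa)\,y\,(\alpha(y)+\beta(y)),
\end{equation}
which has the sign of $c(y)-\kappa$.

First take $\kappa=\max_{[0,h]}c\ge\frac12$. Then $\psi$ is strictly concave on $[0,\infty)$, and since $\psi(0)=0$ it is subadditive there. Let $-y_1,\ldots,-y_k$ be the negative entries of $\bm v$, so that $k\ge1$ and $0<y_l\le h$. The other entries, together with $k-1$ additional zeros, are $m$ non-negative numbers with sum $\sum_ly_l$. Jensen's inequality and subadditivity give
\begin{equation}\label{eq:split}
\sum_i\psi(v_i)\le\sum_l\psi(-y_l)+m\psi\Big(\frac1m\sum_ly_l\Big)\le\sum_l\big[\psi(-y_l)+m\psi(y_l/m)\big]\le0,
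\end{equation}
where the last step uses \eqref{eq:single}. In the case named in the lemma, Jensen's inequality is strict.

Next take $\kappa=c(-h)$, which lies in $(0,\frac12)$ by Lemma \ref{lem:c}. Then $\psi$ is convex and superadditive on $(-\infty,0]$. Now let $-y_1,\ldots,-y_k$ be the positive entries of $\bm v$. We have $-h\le y_l<0$, and hence $c(y_l)\ge\kappa$ by Lemma \ref{lem:c}(b). All three inequalities in \eqref{eq:split} are reversed.
\end{proof}

\begin{theorem}[Energy bounds]\label{thm:energy}
On an undirected network with $n$ nodes, every positive initial state with energy $h^2$ satisfies
\begin{equation}\label{eq:energy}
F_n(-h)\ \le\ \ln\frac{\bar x}{G}\ \le\ \frac{C_nh^2}{2n}.
\end{equation}
If $h\le s_n$, then also
\begin{equation}\label{eq:energy2}
\ln\frac{\bar x}{G}\ \le\ F_n(h).
\end{equation}
The bounds $F_n(-h)$ and $F_n(h)$ are attained on $K_n$ by the outlier states with gaps $-h$ and $h$. Inequality \eqref{eq:energy2} is strict for an outlier with gap $h\in(0,s_n]$ placed at a node $i$ whose weights $w_{ji}$, $j\ne i$, are not all equal.
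\end{theorem}
\begin{proof}
We may assume $h>0$. Along the trajectory, $\bm v:=-\bL\bm u$ is non-zero and has zero sum. The Cauchy--Schwarz inequality for the positive semidefinite form $\bL$ yields
\[
v_i^2=(\bm e_i^\top\bL\bm u)^2\le(\bm e_i^\top\bL\bm e_i)(\bm u^\top\bL\bm u)=h(t)^2 ,
\]
so Lemma \ref{lem:ratio} applies at each time. By \eqref{eq:prot} and the symmetry of $\bL$,
\[
h\dot h=-\sum_iv_i(e^{v_i}-1)<0,\qquad n\ddt\ln G=\sum_i(e^{v_i}-1)=-\varrho(\bm v)\,h\dot h .
\]
Thus $h(t)$ decreases strictly to zero. Using $\sigma=h(t)$ as the variable of integration, we obtain
\[
\ln\frac{\bar x}{G}=\frac1n\int_0^{h(0)}\varrho(\bm v)\,\sigma\,\dd\sigma .
\]
Lemmas \ref{lem:c} and \ref{lem:ratio} give $c(-\sigma)\le\varrho(\bm v)\le C_n$, and $\varrho(\bm v)\le c(\sigma)$ if $\sigma\le s_n$. Together with \eqref{eq:Fint}, this proves \eqref{eq:energy} and \eqref{eq:energy2}. Attainment follows from Proposition \ref{prop:outlier}.

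For an outlier with gap $h$ at node $i$ we have initially $v_i=-h$ and $v_j=hw_{ji}$ for $j\neq i$. If these weights are not all equal, then $\varrho(\bm v)<c(\sigma)$ at $t=0$. By continuity this persists on an interval, so \eqref{eq:energy2} is strict.
\end{proof}

\begin{remark}[Gradient structure]
Modulo constant vectors, \eqref{eq:prot} on an undirected network is the gradient flow of the convex function $\Phi(\bm u)=\sum_i(e^{-(\bL\bm u)_i}-1)$ for the inner product defined by $\bL$. The classical estimate $\int_0^\infty\Phi\,\dd t\le h(0)^2/2$ for such flows, cf.\ \cite{Brezis}, is the upper bound in \eqref{eq:energy} with $1$ in place of $C_n$. We shall need the smaller constant to reach $n=5$ in Section \ref{sec:agm}.
\end{remark}

\subsection{Exact bounds on complete graphs}
Fix an integer $\nu\ge n$, and rescale the Euclidean norm on $\mathbb R^n$ by $\|\bm z\|^2:=\frac{\nu^2}{\nu-1}\frac{|\bm z|^2}{n}$. The next lemma combines Samuelson's inequality \cite{Samuelson} with Bennett's two-point bound for exponential moments \cite{Bennett}. We include the short argument.

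\begin{lemma}\label{lem:bennett}
If $\bm z\in\mathbb R^n$ has zero sum, then $D_\nu(-\|\bm z\|)\le\ln\am(e^{\bm z})\le D_\nu(\|\bm z\|)$.
\end{lemma}
\begin{proof}
Let $\bm z\ne\bm0$ and $s=\pm\|\bm z\|$, and put $a=s(\nu-1)/\nu$ and $b=-s/\nu$. Let $Y$ equal $a$ with probability $1/\nu$ and $b$ otherwise. Then $Y$ has the same first two moments as a uniformly chosen entry of $\bm z$, and $\ln\mathbb Ee^Y=D_\nu(s)$. From $z_i^2=(\sum_{j\ne i}z_j)^2\le m(|\bm z|^2-z_i^2)$ we get $z_i^2\le m|\bm z|^2/n\le a^2$.

Let $P$ be the quadratic polynomial that matches the exponential in value and slope at $b$ and in value at $a$. Then $\frac1n\sum_iP(z_i)=\mathbb EP(Y)=\mathbb Ee^Y$. The interpolation error is $e^y-P(y)=\frac16e^{\xi}(y-b)^2(y-a)$ for some real $\xi$. At each $z_i$ it is non-positive if $s>0$ and non-negative if $s<0$.
\end{proof}

\begin{theorem}[Extreme consensus values for given means]\label{thm:complete}
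Let the initial state have $A>G$. On any network, directed or not, with $w_{ij}+w_{ji}=2/m$ for all $i\ne j$,
\begin{equation}\label{eq:nu}
\bar x\ge\Lambda_\nu(A,G)\qquad\text{for every integer }\nu\ge n .
\end{equation}
On $K_n$ we have $\Lambda_n(A,G)\le\bar x\le\Upsilon_n(A,G)$, and both bounds are attained for all $A>G$.
\end{theorem}
\begin{proof}
We show that $\Lambda_\nu(A,G)$ is non-decreasing along the trajectory. Fix a time, and let $s>0$ solve $D_\nu(s)=\ln(A/G)$ for the current means.

Consider first the outlier state on $K_\nu$ with gap $s$ and these means. On zero-sum vectors, the matrices $\bW$ and $-\bL$ of $K_\nu$ act as the scalars $-1/(\nu-1)$ and $-\nu/(\nu-1)$. Hence the logarithms of the two averages in \eqref{eq:rates} equal
\begin{equation}\label{eq:ref}
D_\nu\Big(-\frac{s}{\nu-1}\Big)\qquad\text{and}\qquad D_\nu\Big(-\frac{\nu s}{\nu-1}\Big).
\end{equation}
With the resulting rates of $A$ and $G$, the time derivative of $\Lambda_\nu(A,G)$ is zero, because by Proposition \ref{prop:outlier} this function equals the consensus value all along the outlier trajectory.

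Now consider the actual state. Since $\ln\am(e^{\bm z})=D_\nu(s)$, Lemma \ref{lem:bennett} gives $\|\bm z\|\ge s$. The hypothesis on the weights implies $\bm z^\top\bW\bm z=-|\bm z|^2/m$ and $\bm z^\top\bL\bm z=n|\bm z|^2/m$. By Cauchy--Schwarz,
\[
\|\bW\bm z\|\ge\frac{\|\bm z\|}{m}\ge\frac s{\nu-1},\qquad \|\bL\bm z\|\ge\frac{n\|\bm z\|}{m}\ge\frac{\nu s}{\nu-1}.
\]
The lower bound of Lemma \ref{lem:bennett}, applied to $\bW\bm z$ and $-\bL\bm z$, shows that the logarithms of the two averages in \eqref{eq:rates} are at least the values \eqref{eq:ref}. So both rates are at least those of the outlier state. Since $\Lambda_\nu$ is non-decreasing in each argument, $\ddt\Lambda_\nu(A,G)\ge0$. As $G\le\Lambda_\nu\le A$, the limit of $\Lambda_\nu(A,G)$ is $\bar x$, and \eqref{eq:nu} follows.

For the upper bound on $K_n$ take $\nu=n$, and let $s$ be the negative solution of $D_n(s)=\ln(A/G)$. Lemma \ref{lem:bennett} now gives $\|\bm z\|\le-s$. Since $\bW\bm z=-\bm z/m$ and $\bL\bm z=n\bm z/m$, its upper bound shows that the two logarithms are at most the values \eqref{eq:ref}. Hence $\Upsilon_n(A,G)$ is non-increasing, with limit $\bar x$. Both bounds are attained by outlier states.
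\end{proof}

\section{Optimization over networks}\label{sec:opt}
In this section we ask how much a good choice of network can improve on the bound $\bar x\ge G$. The best lower bound in terms of the two means that is valid on a network $\bW$ is its worst-case value
\[
\mu_{\bW}(A,G):=\inf\{\bar x:\ \am(\bm x(0))=A,\ \gm(\bm x(0))=G\}.
\]

\begin{theorem}[Best and worst undirected networks]\label{thm:opt}
Let $n\ge4$ and $A>G>0$, and let $\bW$ range over the undirected networks on $n$ nodes.

(a) If $A/G\le\gamma_n$, then $\max_{\bW}\mu_{\bW}(A,G)=\Lambda_n(A,G)$, and $K_n$ is the only maximizer.

(b) For fixed $A$ and $G$ and $n\to\infty$,
\[
\max_{\bW}\mu_{\bW}(A,G)=G\left(1+\frac{\ln^2n}{2n}+O\Big(\frac{\ln n}{n}\Big)\right).
\]

(c) For every $n\ge4$ we have $\inf_{\bW}\mu_{\bW}(A,G)=G$.
\end{theorem}
\begin{proof}
(a) Theorem \ref{thm:complete} gives $\mu_{K_n}=\Lambda_n$. Any other network has a node $i$ whose weights $w_{ji}$, $j\ne i$, are not all equal. Place there the outlier with gap $s_+$ and means $A,G$. The hypothesis says that $h=s_+\le s_n$, so Theorem \ref{thm:energy} yields $\bar x<Ge^{F_n(s_+)}=\Lambda_n(A,G)$.

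(b) By Lemma \ref{lem:c}(c), part (a) applies for large $n$. For each constant $b$ we have $D_n(\ln n+b)\to\ln(1+e^b)$, and therefore $s_+=\ln n+O(1)$. For $\sigma>0$,
\[
\sigma\ \ge\ nF_n'(\sigma)=n\,\frac{1-e^{-\sigma/m}}{1-e^{-n\sigma/m}}-1\ \ge\ n(1-e^{-\sigma/n})-1\ \ge\ \sigma-\frac{\sigma^2}{2n}-1,
\]
where the first inequality is $c\le1$. Integration gives $nF_n(s_+)=\frac12\ln^2n+O(\ln n)$.

(c) Take $\bW=(1-\epsilon)(K_2\oplus K_{n-2})+\epsilon K_n$ with $0<\epsilon<1$. Fix an initial state with means $A,G$ that is constant on each of the two blocks. Its energy is proportional to $\epsilon$, so \eqref{eq:GA} and \eqref{eq:energy} give $\bar x\to G$ as $\epsilon\to0$.
\end{proof}

By part (c), $G$ is the largest function of $A$ and $G$ that bounds $\bar x$ from below on all networks of a given size $n\ge4$. By part (b), no better size-independent bound holds on any family of undirected networks of unbounded size.

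\begin{remark}[Directed networks]\label{rem:cycle}
On a directed cycle the protocol is linear and $\bar x=A$. Symmetry can therefore not be dropped from Theorem \ref{thm:opt}(a),(b), nor from Theorem \ref{thm:fail} below.
\end{remark}

\section{The arithmetic-geometric mean bound}\label{sec:agm}
In this section we show that four is the largest number of nodes for which an undirected network satisfies \eqref{eq:conj}.

\subsection{Small networks}
\begin{theorem}[Validity of the AGM bound]\label{thm:small}
On every network with at most three nodes, and on $K_4$, all positive initial states satisfy
\[
\bar x\ \ge\ \frac{(\sqrt A+\sqrt G)^2}{4}\ \ge\ \agm(A,G).
\]
\end{theorem}
\begin{proof}
We may assume $A>G$. A doubly stochastic $3\times3$ matrix with zero diagonal is a convex combination of the two cyclic permutation matrices. Thus all networks in the statement satisfy the hypothesis of Theorem \ref{thm:complete}, and $\bar x\ge\Lambda_4(A,G)$. In view of \eqref{eq:agm}, it suffices to prove that
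\[
\Delta(s):=F_4(s)-2\ln\frac{1+e^{D_4(s)/2}}{2}>0\qquad\text{for }s>0 .
\]
We have $\Delta(0)=0$. We show that $\Delta$ first increases and then decreases, and that its limit at infinity is positive.

Put $r=e^{s/3}>1$ and $S=1+r+r^2+r^3$. Then $\alpha/(\alpha+\beta)=r^3/S$, and
\[
F_4'=\frac{(r-1)(3r^2+2r+1)}{4S},\qquad D_4'-F_4'=\frac{r^3(r-1)(r+2)}{(r^3+3)S},\qquad e^{D_4}=\frac{r^3+3}{4r^{3/4}} .
\]
The derivative $\Delta'$ has the sign of $Q-1$, where
\[
Q(r):=\frac{F_4'}{(D_4'-F_4')e^{D_4/2}}=\frac{(3r^2+2r+1)\sqrt{r^3+3}}{2r^{21/8}(r+2)} .
\]
Here $Q(1)=2$ and $Q\to0$ as $r\to\infty$. Using $\frac{2r+2}{3r^2+2r+1}\ge\frac2{3r}$ for $r\ge1$, we find
\[
\frac{rQ'(r)}{Q(r)}=\frac2{r+2}-\frac{2r+2}{3r^2+2r+1}-\frac18-\frac{9}{2(r^3+3)}
\le\frac{f_1(r)f_2(r)-108}{24(r^3+3)},
\]
where
\[
f_1(r):=26r-3r^2-32=43-4r-3(r-5)^2,\qquad f_2(r):=\frac{r^3+3}{r(r+2)}>0 .
\]
We claim that $f_1f_2<108$, and may assume $f_1>0$. On $[1,3]$ we have $f_1\le19$, and $f_2\le2$ because $r^3+3-2r(r+2)=(r-3)(r^2+r-1)$. For $r\ge3$ we have $f_2\le r-1$, so that $f_1f_2\le(43-4r)(r-1)\le39^2/16<108$. Hence $Q$ is strictly decreasing, and $\Delta'$ changes sign exactly once, from positive to negative.

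Finally,
\[
F_4(s)+\frac s4=\int_1^r\frac{3y^2\,\dd y}{(1+y)(1+y^2)}
=\frac32\ln\frac{1+r}2+\frac34\ln\frac{1+r^2}2-\frac32\Big(\arctan r-\frac\pi4\Big).
\]
As $s\to\infty$, this gives $F_4(s)=\frac34s-\frac94\ln2-\frac38\pi+o(1)$. The term subtracted in $\Delta$ equals $\frac34s-4\ln2+o(1)$. Therefore
$\Delta(s)\to\frac74\ln2-\frac38\pi=0.0349\ldots>0$.
\end{proof}

\subsection{Counterexamples}
\begin{theorem}[Failure of the AGM bound]\label{thm:fail}
On every undirected network with $n\ge5$ nodes, the initial state $(32,1,\ldots,1)$ has $\bar x<\agm(A,G)$.
\end{theorem}
\begin{proof}
This state has energy $h^2=\ln^232<12.012$. The number $\ell_n:=\ln(A/G)$ satisfies
\[
n\ell_n=n\ln(1+31/n)-\ln32,
\]
which is increasing in $n$. By \eqref{eq:energy} and \eqref{eq:agm},
\[
2n\ln\frac{\bar x}G\le C_nh^2,\qquad
2n\ln\frac{\agm(A,G)}G\ge B_n:=n\ell_n+n\ln\cosh\frac{\ell_n}2 .
\]
It remains to check that $C_nh^2<B_n$. By Lemma \ref{lem:c}(a), a term in \eqref{eq:Cn} that exceeds both of its neighbors is the maximum. This gives
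\[
C_5=q_4(4/5)=0.61,\qquad C_8=q_5(7/8)=0.6621\ldots,\qquad C_{12}=q_6(11/12)=0.7055\ldots
\]
Since $C_n$ is non-decreasing and smaller than one, we obtain the following table.
\[
\begin{array}{c|ccccc}
n&5&6&7,\,8&9,\ldots,12&\ge13\\\hline
C_n\le&0.61&2/3&2/3&3/4&1\\
C_nh^2<&7.33&8.01&8.01&9.01&12.02\\
B_n>&7.36&8.53&8.37&9.95&12.38
\end{array}
\]
The first two entries of the last row come from evaluating $B_5$ and $B_6$. The other three come from $B_n\ge n\ell_n$ and the values of $n\ell_n$ at $n=7,9,13$.
\end{proof}

\begin{corollary}[Classification]\label{cor:class}
The AGM bound holds on a connected regular simple graph if and only if the graph is $K_2$, $K_3$ or $K_4$. It holds on all networks with $n$ nodes if and only if $n\le3$, and on some undirected network with $n$ nodes if and only if $n\le4$.
\end{corollary}
\begin{proof}
The only connected regular graph not covered by Theorems \ref{thm:small} and \ref{thm:fail} is the four-cycle. Appendix \ref{app:cycle} shows that the bound fails there.
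\end{proof}

\subsection{Numerical examples}
Violations occur within the parameter ranges sampled in \cite{MXH}. One experiment there uses $K_5$ with initial values in $(0,10)$. The state $(8,\frac14,\frac14,\frac14,\frac14)$ has $A=1.8$ and $G=0.5$. Theorem \ref{thm:energy} gives $\bar x<1.041$, whereas \eqref{eq:agm} gives $\agm(A,G)>1.044$.

Another experiment uses complete graphs with up to $50$ nodes and fixes $A=4$ and $G=3$, so that $\agm(A,G)>3.48$. Since $D_{50}(3.2)>\ln(4/3)$, the outlier state with these means and positive gap has $h<3.2$. By \eqref{eq:energy}, its consensus value is below $3e^{0.1024}<3.33$ on every undirected network with $50$ nodes.

\section{Conclusion}
The conjectured AGM bound for the normalized polynomial protocol holds up to three nodes and on $K_4$, and it fails on every undirected network with more than four nodes. On complete graphs its exact replacement is $\Lambda_n$. For $A/G\le\gamma_n$, no undirected network of the same size admits a larger lower bound. We have not determined whether the complete graph remains optimal for $A/G>\gamma_n$. It also remains open to describe all weighted four-node networks, and all larger directed networks, on which the AGM bound holds.

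\appendices

\section{Proof of Lemma \ref{lem:c}}\label{app:c}
We have
\[
k(k+1)\big(q_{k+1}(\theta)-q_k(\theta)\big)=k\theta^{k-1}-\sum_{j=0}^{k-2}\theta^j .
\]
The right side equals $2\theta-1$ at $k=2$, and it changes by $(k+1)\theta^{k-1}(\theta-1)<0$ from $k$ to $k+1$. Hence $q_k(\theta)$ is unimodal, and it is non-increasing if $\theta\le\frac12$.

For $y>0$ define
\[
g_\theta(y):=\frac{\theta(e^y-1)-(e^{\theta y}-1)}{\theta(1-\theta)\,y\,(e^y-1)}
=\frac{\sum_{k\ge2}q_k(\theta)\,y^k/(k-1)!}{\sum_{k\ge2}y^k/(k-1)!}.
\]
Substitution in \eqref{eq:c} shows that, for $s>0$ and $y=ns/m$,
\[
c(s)=g_{m/n}(y),\qquad c(-s)=g_{1/n}(y).
\]
So $c(s)$ and $c(-s)$ are weighted averages of the positive numbers $q_k(m/n)$ and $q_k(1/n)\le q_k(m/n)$, respectively. This proves (a).

For (b), note that $g_\theta(0^+)=\frac12$, $g_\theta'(0^+)=(q_3-q_2)/2$, and $g_\theta(y)\to0$ as $y\to\infty$. We use Descartes' rule of signs \cite[Part V, Chapter 1]{PS}: the number of positive zeros of a non-zero, everywhere convergent real power series, counted with multiplicity, is at most the number of sign changes of its coefficients. Thus, for every constant $\kappa$, the function $g_\theta-\kappa$ has at most two positive zeros, and at most one if $\theta\le\frac12$.

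If $\theta\le\frac12$, it follows that $g_\theta$ has no critical point in $(0,\infty)$, so it is strictly decreasing. If $\theta>\frac12$, then $g_\theta$ increases initially and therefore has a critical point. Any critical point $y_*$ is a zero of $g_\theta-g_\theta(y_*)$ of multiplicity exactly two, and it is the only positive zero. This difference therefore has constant sign away from $y_*$, and the sign is negative because $g_\theta\to0$. So every critical point is a strict global maximizer. Hence there is just one, and $g_\theta$ increases before it and decreases after it. This proves (b).

For (c), let $s>0$ and write $F_n'(s)=\phi(y):=\frac{1-e^{-y/n}}{1-e^{-y}}-\frac1n$. The derivative $c'(s)$ has the sign of
\begin{align*}
y\phi'(y)-\phi(y)&=\frac1n-\frac{1-(1+y/n)e^{-y/n}}{1-e^{-y}}-\frac{(1-e^{-y/n})\,y\,e^{-y}}{(1-e^{-y})^2}\\
&\ge\frac1n\left[1-\frac{y^2}{2n(1-e^{-y})}-\frac{(y/2)^2}{\sinh^2(y/2)}\right].
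\end{align*}
Here we used $1-(1+a)e^{-a}\le a^2/2$ and $1-e^{-a}\le a$ for $a\ge0$. At $y=\sqrt n\ge4$ the bracket exceeds $1-0.51-0.31>0$. Hence $s_n>m/\sqrt n$, and
\[
D_n(s_n)+\ln n\ \ge\ \frac mn\,s_n\ >\ \sqrt n\Big(1-\frac1n\Big)^2\ \ge\ \sqrt n-\frac12 .
\]
This proves (c).

\section{The four-cycle}\label{app:cycle}
Number the nodes cyclically, and consider states $\bm u=a\bm1+(\epsilon,\delta,-\epsilon,\delta)$. This form is preserved by \eqref{eq:prot}, with
\[
\dot\epsilon=-e^\delta\sinh\epsilon,\qquad
\dot\delta=e^{-\delta}-e^\delta\cosh\epsilon,\qquad
\ddt\ln G=\frac{e^\delta\cosh\epsilon+e^{-\delta}}2-1 .
\]
In the variables $p:=\epsilon^2$ and $\delta$ the system is analytic. Writing $O_k$ for $O(|(p,\delta)|^k)$, we have
\[
\dot p=-2p-2p\delta-\frac{p^2}3+O_3,\qquad
\dot\delta=-2\delta-\frac p2+O_2,\qquad
\ddt\ln G=\frac p4+\frac{\delta^2}2+\frac{p\delta}4+\frac{p^2}{48}+O_3 .
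\]
Direct differentiation shows that
\[
V:=\frac p8+\frac{\delta^2}8-\frac{p\delta}{32}-\frac{p^2}{768}
\qquad\text{satisfies}\qquad \ddt(\ln G+V)=O_3 .
\]
The linearization in $(p,\delta)$ has the double eigenvalue $-2$. Small solutions therefore obey $|(p,\delta)(t)|\le Me^{-t}|(p,\delta)(0)|$ with a constant $M$. Integration over $[0,\infty)$ gives $\ln(\bar x/G)=V+O_3$, evaluated at the initial state.

On the other hand,
\[
\ell=\ln\frac{e^{-\delta/2}\cosh\epsilon+e^{\delta/2}}2=\frac p4+\frac{\delta^2}8-\frac{p\delta}8-\frac{p^2}{96}+O_3 ,
\]
and \eqref{eq:agm} yields
\[
\ln\frac{\agm(A,G)}G\ge\frac\ell2+\frac{\ell^2}{16}+O_3=\frac p8+\frac{\delta^2}{16}-\frac{p\delta}{16}-\frac{p^2}{768}+O_3 .
\]
Subtracting, we obtain
\[
\ln\frac{\bar x}{\agm(A,G)}\le\frac{\delta^2}{16}+\frac{p\delta}{32}+O_3 .
\]
For $\delta=-\epsilon^2/4$ the right side is $-\epsilon^4/256+O(\epsilon^6)$, which is negative for all small $\epsilon\ne0$.

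\end{document}
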